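# Pseudo-Count Exploration for Minimax-Optimal Infinite-Horizon Reinforcement Learning with Unknown Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online learning in discounted low-rank Markov decision processes (MDPs), where the features are unknown and the rewards are chosen by an adversary. The best previous guarantees for oracle-efficient algorithms grow as $K^{2/3}$ in the number of episodes $K$. We give an algorithm with regret $\tilde O(\sqrt{H^3dAK\log|\mathcal P|})$, where $H$ is the effective horizon, $d$ the rank, $A$ the number of actions and $\mathcal P$ the model class. A lower bound shows that this is optimal in all five parameters, up to logarithmic factors. The algorithm computes one maximum-likelihood estimate per episode and otherwise runs in polynomial time. It uses the fitted model to count how often each state-action pair *could* have been visited, and sends rarely counted pairs to an absorbing state of maximal reward. The same idea gives optimal regret for average rewards without resets, and an algorithm for imitation learning.

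## 1 Introduction

Regret minimization is well understood in linear MDPs, where the transition kernel is linear in known features (Jin et al., 2020). Efficient algorithms with square-root regret exist for adversarial rewards (Cassel and Rosenberg, 2024), even under bandit feedback (Liu et al., 2026), for discounted problems (Moulin, Neu and Viano, 2025), and for average rewards (Hong and Tewari, 2025). Much less is known in *low-rank MDPs*, where the features must be learned too (Agarwal et al., 2020). Algorithms built on supervised-learning oracles can find a good policy (Uehara et al., 2022; Cheng et al., 2023; Mhammedi et al., 2023; Amortila et al., 2024), recently with near-optimal sample complexity (arXiv:2612.28975). However, the usual way to collect data for representation learning is to insert uniformly random actions, which leads to regret $K^{2/3}$ at best. For fixed rewards, regret $\sqrt K$ is attainable by optimistic search over a version space (Dong et al., 2020; Xie et al., 2023), a step that is not known to reduce to supervised learning. For adversarial rewards, Zhao et al. (2023) proved an upper bound of order $K^{5/6}$ and a lower bound of order $H\sqrt{dAK}$ in the discounted setting. Liu et al. (2024) improved the exponent to $2/3$ for finite horizons.

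We close this gap. In the discounted protocol of Moulin et al. (2025), with arbitrary and adaptively chosen rewards, we show that the minimax regret is
$$\tilde\Theta\Big(\sqrt{H^3dAK\log|\mathcal P|}\Big).$$
The upper bound has no burn-in term and needs no planning oracle. To our knowledge, it is the first $\sqrt K$ bound for general low-rank MDPs obtained from a maximum-likelihood oracle, even for fixed rewards. It holds more generally for every kernel with bounded *pushforward coverability*, whatever its rank. The lower bound improves that of Zhao et al. (2023) by a factor of about $\sqrt{H\log|\mathcal P|}$. We also treat the undiscounted problem without resets, which Moulin et al. (2025) singled out as their main open question, in this unknown-feature setting.

Our method starts from the optimistically augmented MDPs of Moulin et al. (2025), which descend from Rmax (Brafman and Tennenholtz, 2002) and from Cassel and Rosenberg (2024). There, an uncertain action leads with some probability to a "heaven" state. Without features there is no confidence ellipsoid from which to read this probability. We set it inversely proportional to a *pseudo-count*, obtained by replaying each past step through the current model. This follows the counterfactual counts of Xu and Zeevi (2020) for contextual bandits, and is in the spirit of Bellemare et al. (2016). The new difficulty is that in an MDP the counts depend on the unknown dynamics. We show that they only need to be right up to a constant factor outside a small set, and that maximum likelihood delivers this accuracy.

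## 2 Preliminaries

We first fix notation, then explain why ascension to heaven suits likelihood-based estimates, and finally state the learning problem.

### 2.1 Markov decision processes

The state space $\mathcal X$ is countable, the action set $\mathcal A$ has size $A\ge2$, the discount factor is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. We write $z=(x,a)$ for an element of $\mathcal Z=\mathcal X\times\mathcal A$.

We treat the initial distribution as one more row of the kernel. A *source* is an element of $\mathcal S=\mathcal Z\cup\{\circ\}$. A *model* $P$ assigns to each source $s$ a distribution $P(\cdot|s)$ on $\mathcal X$, and $P(\cdot|\circ)$ is the initial distribution.

A *policy* $\pi(a|s,x)$ may depend on the current state and on its source. It generates a trajectory by
$$S_0=\circ,\qquad X_i\sim P(\cdot|S_i),\qquad A_i\sim\pi(\cdot|S_i,X_i),\qquad S_{i+1}=Z_i=(X_i,A_i).$$
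Its value for a reward $r:\mathcal Z\to[0,1]$ is $V^\pi(r)=\mathbb E_\pi\sum_{i\ge0}\gamma^ir(Z_i)$. We write $\mathbb E_{s,\pi}$ for the expectation over a single step $Z$ from source $s$, and $X$ for the state of that step. For a bounded function $W$ on $\mathcal S\times\mathcal X$, we put $PW(s)=\sum_xP(x|s)W(s,x)$.

### 2.2 Optimistically augmented MDPs

We work with losses $\ell=1-r$. Heaven is absorbing and has zero loss, so ascending with probability $p$ multiplies the expected future loss by $1-p$. This multiplication absorbs errors measured in Hellinger distance, as the following variant of a standard change-of-measure inequality shows (cf. Foster et al., 2021).

**Lemma 1.** *Let $u,v$ be distributions on $\mathcal X$, let $h=\|\sqrt u-\sqrt v\|_2$, and let $f:\mathcal X\to[0,M]$. For every $p\in(0,1]$,*
$$(1-p)\langle v,f\rangle\le\langle u,f\rangle+\mathbf 1\{p<1\}\,Mh^2/p .$$

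*Proof.* The case $p=1$ is trivial. For $p<1$, Cauchy–Schwarz gives $v\le u/(1-p)+(\sqrt v-\sqrt u)^2/p$ pointwise. Multiply by $(1-p)f$ and sum. ∎

### 2.3 Online learning with unknown features

The interaction starts with $S_1=\circ$. In round $t$, the agent sees $X_t\sim P(\cdot|S_t)$ and picks $A_t$. With probability $\gamma$ we have $S_{t+1}=Z_t$. Otherwise $S_{t+1}=\circ$ and the episode ends.

The agent follows a policy $\pi_k$ in episode $k$. An adversary who knows the past and $\pi_k$ chooses any function $r_k:\mathcal Z\to[0,1]$, which is revealed when the episode ends. The regret is
$$\mathfrak R_K=\sup_\pi\sum_{k=1}^K\big(V^\pi(r_k)-V^{\pi_k}(r_k)\big).$$

**Assumption 1 (Realizability).** The true model $P$ belongs to a known finite class $\mathcal P$.

As in Agarwal et al. (2020) and Uehara et al. (2022), we access $\mathcal P$ through a maximum-likelihood oracle. Sampling from a returned model, evaluating one of its probabilities, evaluating a revealed reward, and arithmetic operations each take unit time.

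**Assumption 2 (Pushforward coverability).** The function $m(x)=\sup_sP(x|s)$ satisfies $\sum_xm(x)\le C$ for a known $C$.

This condition is due to Xie and Jiang (2021) and Amortila et al. (2024). It concerns only the true model, and $m$ is unknown to the agent. An MDP has *rank $d$* if $P(x|z)=\langle\varphi(z),\psi(x)\rangle$ for some maps $\varphi,\psi$ into $\mathbb R^d$. It then satisfies Assumption 2 with $C=d+1$ (Lemma 8).

**Further notation.** We denote by $\mathcal D_k$ the set of rounds before episode $k$, and by $\pi_{(t)}$ the policy used in round $t$. We write $\ell_k=1-r_k$ and $J_k(\pi)=H-V^\pi(r_k)$.

## 3 Algorithm

Our algorithm, MLE-Rmax, performs regularized dynamic programming in an optimistically augmented version of the maximum-likelihood model.

### 3.1 Overview

**Pseudo-counts.** Let $\hat P_k$ maximize $\sum_{t\in\mathcal D_k}\log P'(X_t|S_t)$ over $P'\in\mathcal P$. Define
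$$\hat N_k(x,a)=\sum_{t\in\mathcal D_k}\hat P_k(x|S_t)\,\pi_{(t)}(a|S_t,x).\tag{1}$$
This can be large at a state that has never been seen.

**Ascension function.** For a parameter $\alpha>0$, let
$$p_k(s,x,a)=\min\Big\{1,\ \frac{\alpha\hat P_k(x|s)}{\hat N_k(x,a)}\Big\},\tag{2}$$
with $p_k=1$ when the denominator is zero. Thus $p_k$ is small when past rounds gave $(x,a)$ many more chances to occur than one step from $s$ does. There is no additive bonus.

**Regularized dynamic programming.** For $U:\mathcal Z\to[0,H]$ and a learning rate $\eta>0$, define
$$
\begin{aligned}
Q_k^U(s,z)&=\big(1-p_k(s,z)\big)\big(\ell_k(z)+\gamma U(z)\big),\\
W_k^U(s,x)&=-\frac1\eta\log\sum_a\pi_k(a|s,x)\,e^{-\eta Q^U_k(s,x,a)},\\
\mathcal T_kU&=\hat P_kW_k^U .
\end{aligned}
$$
All three take values in $[0,H]$, and $\mathcal T_k$ is a $\gamma$-contraction. We compute an approximate fixed point $U_k$, write $Q_k,W_k$ for the associated functions, and set
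$$\pi_{k+1}(a|s,x)=\frac K{K+1}\,\pi_k(a|s,x)\,e^{\eta(W_k(s,x)-Q_k(s,x,a))}+\frac1{(K+1)A}.\tag{3}$$
This is the regularized update of Moulin and Neu (2023), iterated to near convergence and combined with fixed share (Herbster and Warmuth, 1998).

### 3.2 Technical details

**Planning with particles.** We compute $U_k$ by importance sampling, following Rust (1997). For $k=1$ we have $p_1\equiv1$ and take $U_1=0$. For $k>1$, let
$$\rho_k=\frac1{|\mathcal D_k|}\sum_{t\in\mathcal D_k}\hat P_k(\cdot|S_t).$$
Starting from $U^{(0)}=0$, each sweep draws fresh particles $Y_1,\dots,Y_n\sim\rho_k$ and sets
$$U^{(j+1)}(z)=\min\Big\{H,\ \frac1n\sum_{i=1}^n\frac{\hat P_k(Y_i|z)}{\rho_k(Y_i)}\,W_k^{U^{(j)}}(z,Y_i)\Big\}.\tag{4}$$
We return $U_k=U^{(\tau)}$.

**Parameters.** Given $\delta\in(0,1)$, we use
$$\iota=1+\log(A(K+1)),\quad \beta=60\log\frac{5K|\mathcal P|}\delta,\quad \alpha=\sqrt{\frac{HK\beta}{CA\iota}},\quad \eta=\sqrt{\frac\iota{HK}},$$
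$$\tau=\lceil2H\log(12HK^2)\rceil,\qquad q=2H\log A+\beta,\qquad n=\lceil q\,(36H^2K^3)^2\rceil .$$

> **Algorithm 1: MLE-Rmax.** Let $\pi_1$ be uniform. For $k=1,\dots,K$:
> 1. Compute $\hat P_k$, and define $\hat N_k$ and $p_k$ by (1) and (2).
> 2. Play one episode with $\pi_k$, and observe $r_k$.
> 3. Compute $U_k$ by $\tau$ sweeps of (4).
> 4. Define $\pi_{k+1}$ by (3).

### 3.3 Discussion

**Computational complexity.** Functions are evaluated only on demand. Call the vectors $\hat N_i(x,\cdot),\ell_i(x,\cdot),U_i(x,\cdot)$ for $i\le k$ the *profile* of $x$. Given the profile, the distributions $\pi_1(\cdot|s,x),\dots,\pi_{k+1}(\cdot|s,x)$ can be computed for any $s$ in time $O(kA)$.

Each particle is stored with its profile, with the current iterate in place of $U_k$. Evaluating (4) at a new pair then costs $O(nkA)$ and involves no recursion. The profile of a new state is filled in for $i=1,2,\dots$ in order, since $\hat N_i(x,\cdot)$ requires only earlier policies at the same state. Apart from $K$ oracle calls, the running time is therefore polynomial in $K,H,A,\beta$ and the number of rounds.

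**Relation with existing algorithms.** Uehara et al. (2022) and Zhao et al. (2023) use elliptical bonuses in the learned features. These control the model error at the next state only on average over actions, which is why uniform actions are needed. The count (1) tracks each action separately, and optimism decides which ones deserve a trial.

## 4 Main Result and Analysis

**Theorem 1.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathfrak R_K=O\Big(\sqrt{H^3CAK\,\log(K|\mathcal P|/\delta)\,\log(AK)}\Big).$$

For rank $d$ and $T=HK$ expected rounds, this is $\tilde O(H\sqrt{dAT\log|\mathcal P|})$. The next result, proved in Appendix B, matches it up to a factor of $\log K$, even for a fixed and known reward.

**Theorem 2.** *Let $A\ge2$, $d\ge3$ and $b\ge1$ be integers, let $H\ge\max\{2,\log_2d\}$, and let $K\ge10^4HdAb$. There are a reward function and a class $\mathcal P$ of rank-$d$ models with $\log|\mathcal P|\le5b\log K$ such that every algorithm has, on some model in $\mathcal P$, expected regret at least*
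$$\frac1{2048}\sqrt{H^3dAKb}.$$

The horizon dependence exceeds that of tabular MDPs (Azar et al., 2017) by $\sqrt H$.

The rest of this section proves Theorem 1, with the proofs of the lemmas in Appendix A. Since $\mathfrak R_K\le HK$, we may assume that $K\ge HCA\beta\iota$. Then $\alpha\ge H\beta$ and $CA\le K$. We split the regret against a policy $\pi$ as
$$\sum_k\big(J_k(\pi_k)-PW_k(\circ)\big)+\sum_k\big(PW_k(\circ)-J_k(\pi)\big).$$

### 4.1 Controlling the estimation error

Let $N_k$ and $\bar p_k$ be defined by (1) and (2) with the true model in place of $\hat P_k$. Let
$$h_k(s)=\Big\|\sqrt{P(\cdot|s)}-\sqrt{\hat P_k(\cdot|s)}\Big\|_2\le\sqrt2 .$$
This quantity bounds the total variation distance between the two rows.

**Lemma 2.** *With probability at least $1-2\delta/5$, the following event $\mathcal E$ holds: for every $k$, each of*
$$\sum_{t\in\mathcal D_k}h_k(S_t)^2,\qquad\langle N_k,h_k^2\rangle,\qquad\langle\hat N_k,h_k^2\rangle,\qquad\Big\|\sqrt{N_k}-\sqrt{\hat N_k}\Big\|_2^2$$
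*is at most $\beta$.*

### 4.2 Controlling the planning error

Let $\xi_k=|U_k-\mathcal T_kU_k|$ and $\Xi_k=\sum_{x,a}m(x)\xi_k(x,a)$. Every policy satisfies $\mathbb E_\pi\sum_i\gamma^i\xi_k(Z_i)\le H\Xi_k$. Importance sampling keeps $\Xi_k$ small because states with a large importance weight ascend with certainty, and so contribute nothing to (4).

**Lemma 3.** *With probability at least $1-2\delta/5$, no episode has more than $\alpha$ rounds and $\Xi_k\le1/K$ for all $k$.*

### 4.3 Regret analysis in the augmented MDP

For the learner's term, regularization costs only $\eta H^2$ per episode.

**Lemma 4.** *For every $k$,*
$$J_k(\pi_k)-PW_k(\circ)\le\eta H^2+H\Xi_k+H\,\mathbb E_{\pi_k}\sum_i\gamma^i\big(p_k(S_i,Z_i)+h_k(Z_i)\big).$$

The comparator's term is more delicate. Once the comparator reaches a region where $\hat P_k$ is wrong, the function $p_k$ is unreliable as well. We stop its trajectory at the first step whose *true* count is small. True counts only grow, so each step of the trajectory is retained for a final interval of episodes. Fixed share controls the regret on all such intervals.

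**Lemma 5.** *On $\mathcal E$, every policy $\pi$ satisfies*
$$\sum_k\big(PW_k(\circ)-J_k(\pi)\big)\le\frac{H\iota}\eta+\frac{84H^2K\beta}\alpha+H\sum_k\big(4h_k(\circ)^2+\Xi_k\big).$$

### 4.4 The cost of exploration

The estimates $\hat P_k$ may fluctuate, so no pigeonhole argument applies directly to $\hat N_k$. We compare with the true counts instead.

**Lemma 6.** *On $\mathcal E$, for all $k$, $s$ and $\pi$,*
$$
\begin{aligned}
\mathbb E_{s,\pi}\,h_k(Z)&\le2\,\mathbb E_{s,\pi}\,\bar p_k(s,Z)+\beta/\alpha,\\
\mathbb E_{s,\pi}\,p_k(s,Z)&\le16\,\mathbb E_{s,\pi}\,\bar p_k(s,Z)+h_k(s)^2+4\beta/\alpha .
\end{aligned}
$$

Put $G_k=\mathbb E_{\pi_k}\sum_i\gamma^i\bar p_k(S_i,Z_i)$. Summing Lemma 6 along a trajectory and using $h_k(S_{i+1})^2\le2h_k(Z_i)$ gives
$$\mathbb E_{\pi_k}\sum_i\gamma^i\big(p_k(S_i,Z_i)+h_k(Z_i)\big)\le22G_k+h_k(\circ)^2+7H\beta/\alpha.\tag{5}$$

**Lemma 7.** *With probability at least $1-\delta/5$, either some episode has more than $\alpha$ rounds or $\sum_kG_k\le9\alpha CA\iota$.*

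### 4.5 Putting everything together

The events of Lemmas 2, 3 and 7 hold together with probability at least $1-\delta$. On $\mathcal E$ we have $(k-1)h_k(\circ)^2\le\beta$, and so $\sum_kh_k(\circ)^2\le2\beta\iota$. Lemmas 4 and 5 and inequality (5) give
$$\mathfrak R_K\le\frac{H\iota}\eta+\eta H^2K+\frac{91H^2K\beta}\alpha+198H\alpha CA\iota+10H\beta\iota+2H .$$
With our parameters and $\beta\iota\le K$, the right side is at most $303\sqrt{H^3CAK\beta\iota}$. This proves Theorem 1. ∎

## 5 Applications

The algorithms' remaining details and the proofs for this section are in Appendix C.

### 5.1 Average rewards without resets

Suppose that there are no resets and that the reward $r$ is fixed and known. We make the standard assumption that some $g^\star$ and $v^\star$ satisfy
$$g^\star+v^\star(x)=\max_a\{r(x,a)+Pv^\star(x,a)\},\qquad \sup v^\star-\inf v^\star\le B,$$
for a known $B\ge1$. Hong and Tewari (2025) solve this problem efficiently for known features. The method of He et al. (2024) for general classes requires optimistic search over a confidence set.

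**Theorem 3.** *Under Assumptions 1 and 2, there is an algorithm that runs in polynomial time, makes at most $T$ maximum-likelihood calls, and satisfies*
$$\mathbb E\Big[Tg^\star-\sum_{t=1}^Tr(Z_t)\Big]=O\Big(B\sqrt{CAT\log(2T|\mathcal P|)\log(AT)}\Big).$$
*Conversely, let $A,d,b$ be as in Theorem 2, let $B\ge\max\{2,\log_2d\}$, and let $T\ge cB^2dAb$ for a large absolute constant $c$. Then some class of rank-$d$ models with $\log|\mathcal P|\le5b\log T$ forces expected regret $\Omega(B\sqrt{dATb})$.*

### 5.2 Imitation learning from features alone

Return to the discounted protocol. Let $r_w=\langle\varphi_r,w\rangle$ for a known map $\varphi_r$ with $\|\varphi_r\|\le1$. Here $w$ ranges over a closed convex set $\mathcal W$ on which $\|w\|\le W_{\max}$ and $r_w\in[0,1]$. The true parameter $w^\star\in\mathcal W$ is unknown. The learner sees no rewards. It receives $\tau_E$ independent vectors $\varphi_r(Z)$, with $Z$ drawn from the normalized occupancy measure of an expert $\pi_E$.

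Following the reduction of Moulin et al. (2025), we run Algorithm 1 against rewards chosen by online gradient ascent.

**Theorem 4.** *Under Assumptions 1 and 2, with $I$ uniform on $\{1,\dots,K\}$,*
$$\mathbb E\big[V^{\pi_E}(r_{w^\star})-V^{\pi_I}(r_{w^\star})\big]\le\tilde O\Big(\sqrt{\frac{H^3CA\log(2|\mathcal P|)}K}\Big)+\frac{4HW_{\max}}{\sqrt K}+\frac{2HW_{\max}}{\sqrt{\tau_E}}.$$

The number of expert samples is thus of the same order as with known transition features.

## 6 Concluding remarks

**On the model class.** We need a class of full transition models. In a linear MDP the next-state factor $\psi$ is unrestricted, so Theorem 1 does not contain the theorem of Moulin et al. (2025). We do not know whether our guarantee is attainable from a class of feature maps alone. Our running time is also polynomial only relative to the likelihood oracle, and its degree is large.

**On the feedback.** Stochastic binary rewards with bandit feedback are covered if $\mathcal P$ models them. One appends the last reward to the state, which at most doubles $C$. Adversarial rewards with bandit feedback are not covered.

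**On coverability.** Assumption 2 constrains single transitions. It would be interesting to obtain a similar reduction under the weaker coverability condition of Xie et al. (2023), which constrains only occupancy measures.

## Appendix A. Omitted proofs from Section 4

We drop the index $k$ when it is fixed. We repeatedly use that nonnegative functions $u,v$ satisfy
$$\sum_{\{u>4v\}}u\le4\,\|\sqrt u-\sqrt v\|_2^2,\tag{6}$$
because $\sqrt u-\sqrt v>\sqrt u/2$ on that set.

### A.1 Proof of Lemma 2 (estimation)

Let $\beta_0=\beta/60\ge1$. Fix $P'\in\mathcal P$, and let $h'$ be its row-wise Hellinger distance from $P$.

The first step is the standard likelihood argument. The conditional mean of $\sqrt{P'(X_t|S_t)/P(X_t|S_t)}$ is $1-h'(S_t)^2/2$. Hence the running products of
$$\sqrt{P'(X_t|S_t)/P(X_t|S_t)}\;e^{h'(S_t)^2/2}$$
form a nonnegative supermartingale. By Ville's inequality and a union bound, with probability $1-\delta/5$ they stay below $e^{\beta_0}$ for all $P'$ and all times. The likelihood of $\hat P_k$ is at least that of $P$, so
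$$\sum_{t\in\mathcal D_k}h_k(S_t)^2\le2\beta_0 .$$

Next let $y_t=\frac12h'(Z_t)^2\mathbf 1\{S_{t+1}=Z_t\}\in[0,1]$, and let $\bar y_t$ be its conditional mean before $X_t$ is drawn. The conditional mean of $e^{-y_t}$ is at most $e^{-\bar y_t/2}$. So with probability $1-\delta/5$, we have $\sum\bar y_t\le2\sum y_t+2\beta_0$ for all $P'$ and all times.

Take $P'=\hat P_k$ and sum over $\mathcal D_k$. Then $\sum\bar y_t=\frac\gamma2\langle N_k,h_k^2\rangle$, and the previous display gives $\sum y_t\le\beta_0+1$. Therefore $\langle N_k,h_k^2\rangle\le24\beta_0$.

The triangle inequality in $\ell_2$, applied at each $z$, gives
$$\Big\|\sqrt{N_k}-\sqrt{\hat N_k}\Big\|_2^2\le\sum_{t\in\mathcal D_k}h_k(S_t)^2\le2\beta_0 .$$
Finally, $\hat N\le2N+2(\sqrt N-\sqrt{\hat N})^2$ and $h^2\le2$ give $\langle\hat N_k,h_k^2\rangle\le56\beta_0$. ∎

### A.2 Proof of Lemma 3 (planning)

An episode exceeds $\alpha\ge H\beta$ rounds with probability at most $e^{1-\beta}\le\delta/(5K)$.

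We have $\Xi_1=0$. Fix $k>1$ and condition on the history up to the planning step, assuming $|\mathcal D_k|\le K\alpha$. If $W^U(z,x)>0$, then $p(z,x,a)<1$ for some $a$, and so
$$\alpha\hat P(x|z)<\hat N(x,a)\le|\mathcal D_k|\,\rho(x).$$
Given the earlier sweeps, the summands in (4) are therefore independent, lie in $[0,HK]$, and have mean $\mathcal TU^{(j)}(z)$. By Lemma 9, the error of their average has $L^q$ norm at most
$$\epsilon=HK\sqrt{q/n}\le1/(36HK^2).$$
Truncation at $H$ does not increase this error.

Let $U^\star$ be the fixed point of $\mathcal T$, and put $e_j=\sup_z\|U^{(j)}(z)-U^\star(z)\|_{L^q}$. We have
$$|\mathcal TU(z)-U^\star(z)|\le\gamma\sum_x\hat P(x|z)\max_a|U(x,a)-U^\star(x,a)|.$$
A maximum of $A$ random variables has $L^q$ norm at most $A^{1/q}$ times the largest of their norms. Also $\gamma A^{1/q}\le e^{-1/(2H)}$. Minkowski's inequality gives $e_{j+1}\le\epsilon+e^{-1/(2H)}e_j$, and hence
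$$e_\tau\le3H\epsilon+He^{-\tau/(2H)}\le1/(6K^2).$$

The same inequalities give $\|\xi(z)\|_{L^q}\le2e_\tau$, so $\|\Xi_k\|_{L^q}\le2CAe_\tau\le1/(3K)$. By Markov's inequality, $\Xi_k>1/K$ has probability at most $3^{-q}\le\delta/(5K)$. A union bound over $k$ finishes the proof. ∎

### A.3 Proof of Lemma 4 (the learner)

Let $\sigma(u)=(1-e^{-\eta u})/\eta$. On $[0,H]$ this function is concave, vanishes at zero, and has derivative in $[1-\eta H,1]$. The definition of $W$ says exactly that
$$\sigma(W(s,x))=\sum_a\pi_k(a|s,x)\,\sigma(Q(s,x,a)).$$

Put $\zeta(s,z)=Hp(s,z)+Hh(z)+\xi(z)$. Then $Q(s,z)\ge\ell(z)+\gamma PW(z)-\zeta(s,z)$. Let $\Phi=P(\sigma\circ W)$. Since $\sigma$ is increasing, the derivative bounds and Jensen's inequality give
$$\sigma(Q(s,z))\ge\sigma\big(\ell(z)+\gamma PW(z)\big)-\zeta(s,z)\ge(1-\eta H)\ell(z)+\gamma\Phi(z)-\zeta(s,z).$$
Averaging over one step yields
$$\Phi(s)\ge\mathbb E_{s,\pi_k}\big[(1-\eta H)\ell(Z)-\zeta(s,Z)+\gamma\Phi(Z)\big].$$
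Unrolling from $\circ$, we get
$$PW(\circ)\ge\Phi(\circ)\ge(1-\eta H)J_k(\pi_k)-\mathbb E_{\pi_k}\sum_i\gamma^i\zeta(S_i,Z_i).$$
The claim follows from $J_k(\pi_k)\le H$. ∎

### A.4 Proof of Lemma 5 (the comparator)

Define $F_k(s,z)=\mathbf 1\{16N_k(z)>\alpha P(x|s)\}$. This is nondecreasing in $k$, and on $\mathcal E$ it satisfies
$$\mathbb E_{s,\pi}\big[F(s,Z)h(Z)^2\big]\le16\beta/\alpha.\tag{7}$$

**One step.** Fix $s$ and let $\mathcal G=\{P(X|s)\le4\hat P(X|s)\}$. On $\mathcal G$ we have $p>0$ almost surely. By (2), every $f\ge0$ satisfies
$$\mathbb E_{s,\pi}\Big[\mathbf 1_{\mathcal G}\,\mathbf 1\{p<1\}\frac{f(Z)}{p(s,Z)}\Big]\le\frac4\alpha\langle\hat N,f\rangle.\tag{8}$$
We bound $Q(s,Z)$ in four cases.

1. Off $\mathcal G$, we use $Q\le H$. By (6), this case has probability at most $4h(s)^2$.
2. On $\mathcal G\cap\{p=1\}$, we have $Q=0$.
3. On $\mathcal G\cap\{p<1,F=0\}$, we use $Q\le H$. Here $\hat N(Z)>\alpha\hat P(X|s)\ge\alpha P(X|s)/4\ge4N(Z)$. By (8) with $f=\mathbf 1\{\hat N>4N\}$ and by (6), this case has probability at most $16\beta/\alpha$.
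4. On $\mathcal G\cap\{p<1,F=1\}$, Lemma 1 gives $Q\le\ell(Z)+\xi(Z)+\gamma PW(Z)+Hh(Z)^2/p$. By (8), the last term contributes at most $4H\beta/\alpha$ in expectation.

Adding the cases,
$$\mathbb E_{s,\pi}Q(s,Z)\le\mathbb E_{s,\pi}\big[\ell(Z)+\xi(Z)+\gamma F(s,Z)PW(Z)\big]+4Hh(s)^2+20H\beta/\alpha .$$

**One episode.** Along a trajectory of $\pi$, let $I_{k,i}=\prod_{j<i}F_k(S_j,Z_j)$. Write $PW(s)=\mathbb E_{s,\pi}[W-Q]+\mathbb E_{s,\pi}Q$ and unroll the last inequality from $\circ$. By (7), $\mathbb E_\pi[I_{k,i}h_k(S_i)^2]\le16\beta/\alpha$ for $i\ge1$. Since $\ell_k,\xi_k\ge0$, we obtain
$$
\begin{aligned}
PW_k(\circ)-J_k(\pi)\le{}&\mathbb E_\pi\sum_i\gamma^iI_{k,i}\big(W_k(S_i,X_i)-Q_k(S_i,Z_i)\big)\\
&+H\Xi_k+4Hh_k(\circ)^2+84H^2\beta/\alpha .
\end{aligned}
$$

**All episodes.** The law of the trajectory does not depend on $k$. For a fixed trajectory and a fixed $i$, the set $\{k:I_{k,i}=1\}$ is empty or of the form $\{k_0,\dots,K\}$. By (3), at every $(s,x,a)$,
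$$\eta(W_k-Q_k)\le\log(\pi_{k+1}/\pi_k)+1/K,\qquad \pi_k\ge\frac1{A(K+1)} .$$
Telescoping gives $\sum_kI_{k,i}(W_k-Q_k)\le\iota/\eta$. Summing with weights $\gamma^i$ proves the lemma. The argument is deterministic on $\mathcal E$, so it covers all $\pi$ simultaneously. ∎

### A.5 Proof of Lemma 6 (comparing the counts)

By the definition of $\bar p$, every $f\ge0$ satisfies
$$\mathbb E_{s,\pi}\big[\mathbf 1\{\bar p<1\}f(Z)/\bar p(s,Z)\big]\le\langle N,f\rangle/\alpha.\tag{9}$$
The first claim follows from (9) and the inequality $h\le2\bar p+\mathbf 1\{\bar p<1\}h^2/\bar p$.

For the second claim, observe that
$$p\le16\bar p+\mathbf 1\{\hat P(X|s)>4P(X|s)\}+\mathbf 1\{\bar p<1,\ N(Z)>4\hat N(Z)\}.$$
By (6), the first event has $\hat P$-probability at most $4h(s)^2$, and thus $P$-probability at most $h(s)^2$. By (9) and (6), the second has probability at most $4\beta/\alpha$. ∎

### A.6 Proof of Lemma 7 (the true counts)

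Let $\Gamma_k$ be the sum of $f_t=\mathbb E_{S_t,\pi_{(t)}}\bar p_k(S_t,Z)\in[0,1]$ over the rounds $t$ of episode $k$. Its conditional mean at the start of the episode is $G_k$.

We first use a pointwise potential argument, as in Xie et al. (2023). Suppose that no episode exceeds $\alpha$ rounds. Fix $z=(x,a)$ with $c=\alpha m(x)>0$. Then $N_{k+1}(z)-N_k(z)\le c$ and $\bar p_k(s,z)\le2c/(c+N_k(z))$. Since $u\le2\log(1+u)$ on $[0,1]$,
$$\sum_k\big(N_{k+1}(z)-N_k(z)\big)\frac{2c}{c+N_k(z)}\le4c\log(1+K).$$
Summing over $z$ gives
$$\sum_k\Gamma_k\le4\alpha CA\iota.\tag{10}$$

Let $L_t$ be the number of rounds left in the episode, including round $t$. Then $\Gamma_k^2\le2\sum_tf_tL_t$. The geometric distribution is memoryless, so the conditional mean of $\Gamma_k^2$ is at most $2HG_k$. From $e^{-u}\le1-u+u^2/2$, the conditional mean of $e^{-\Gamma_k/(2H)}$ is at most $e^{-G_k/(4H)}$. Thus, with probability $1-\delta/5$,
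$$\sum_kG_k\le2\sum_k\Gamma_k+4H\log(5/\delta).$$
The last term is at most $\alpha$, and (10) completes the proof. ∎

## Appendix B. Proof of the lower bound

We allow the learner to use its whole history, and measure regret as $K\sup_\pi V^\pi(r)$ minus its expected total reward. For a learner that fixes a policy in each episode, this equals $\mathbb E\,\mathfrak R_K$. Set
$$Y=\sqrt{HdAKb},\qquad\epsilon=\sqrt{\frac{db}{HAK}},\qquad g=\frac b\epsilon=\frac Yd .$$
The hypotheses give $1/K\le\epsilon\le1/(100HA)$, $g\le K$ and $Y\ge1200b$.

**The models.** Let $D$ be the largest power of two with $2D+1\le d$, so that $D\ge d/4$. An episode starts at the root of a complete binary tree with $D$ leaves. Action $0$ moves left and the other actions move right. The states of leaf $j$ are the pairs $(j,u)$, where the context $u$ is drawn uniformly from a set of size $K^4$ on arrival.

At a leaf, action $0$ redraws the context. Every other action is a *gamble*, which leads to one of two absorbing states: $x^+$ (a win) or $x^-$ (a loss). The reward is $1$ at $x^+$, $0$ at $x^-$, and $1/2$ elsewhere.

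In the model $P_0$, each gamble wins with probability $\epsilon$. The model $P_{j,f}$ differs only at leaf $j$, where gamble $a$ wins in context $u$ exactly when $f(u,a)=1$. Every row of every model is a mixture of $2D+1$ fixed distributions, so the rank is at most $d$.

We reveal the outcome of a gamble even if a reset follows it, which only helps the learner. The expected reward of an episode is
$$\frac H2+\frac{\gamma H}2\big(\Pr(\text{win})-\Pr(\text{loss})\big).\tag{11}$$

**The functions.** We use a random codebook, as in soft-covering arguments (Wyner, 1975). Draw $M=K^{4b}$ functions $f$ with independent Bernoulli$(\epsilon)$ entries. With positive probability, both of the following hold.

- **(a)** For each $f$, at least a fraction $A\epsilon/8$ of the contexts admit a winning gamble.
- **(b)** Take any set of at most $g$ pairs $(u,a)$, labeled with $n_1\le b$ ones and $n_0$ zeros. The fraction of functions that agree with the labels is at least $\frac12\epsilon^{n_1}(1-\epsilon)^{n_0}$.

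For (a), the expected fraction is $1-(1-\epsilon)^{A-1}\ge A\epsilon/4$. Chernoff's bound shows that (a) fails with probability at most $Me^{-K^3/16}<1/2$.

For (b), we have $\epsilon^{n_1}(1-\epsilon)^{n_0}\ge\epsilon^be^{-2b}\ge K^{-2b}$. Each labeled set therefore fails with probability at most $e^{-K^2/8}$. There are at most $(2AK^4)^g\le e^{5K\log K}$ labeled sets, so (b) fails with probability less than $1/2$.

Fix such functions, and let $\mathcal P$ consist of $P_0$ and all $P_{j,f}$. Then $|\mathcal P|\le K^{5b}$.

**Many gambles.** By (11), each gamble under $P_0$ costs at least $\frac{\gamma H}2(1-2\epsilon)\ge H/8$. If the expected number of gambles under $P_0$ is at least $Dg/8$, then the regret is at least $HY/256$.

**Few gambles.** Otherwise, some leaf $j$ receives at most $g/8$ gambles in expectation under $P_0$. Let $\mathcal B_k$ be the event that the gambles at leaf $j$ before episode $k$ number at most $g$, have distinct contexts, and include at most $b$ wins. These events decrease with $k$.

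Under $P_0$, Markov's inequality shows that the first and third conditions each fail with probability at most $1/8$. The total number of rounds has second moment at most $2H^2K^2$, so a context repeats with probability at most $H^2K^2/K^4\le1/4$. Hence $P_0(\mathcal B_{K+1})\ge1/2$.

On a history in $\mathcal B_{K+1}$, the likelihood ratio of $P_{j,f}$ to $P_0$ is
$$\frac{\mathbf 1\{f\text{ agrees with the outcomes at leaf }j\}}{\epsilon^{n_1}(1-\epsilon)^{n_0}}.$$
By (b), its average over $f$ is at least $1/2$. So the average of $P_{j,f}(\mathcal B_{K+1})$ is at least $1/4$.

Under $P_{j,f}$, consider the policy that goes to leaf $j$ and waits for a winning gamble. It reaches the leaf with probability at least $\gamma^H\ge1/4$. With $\kappa=A\epsilon/8\le1/H$, property (a) shows that it wins with probability at least
$$\frac14\cdot\frac\kappa{1/H+\kappa}\ge\frac{HA\epsilon}{64}=:w .$$

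The conditional regret of every episode is nonnegative, so we may keep only the episodes $k$ in which $\mathcal B_k$ holds. These contain at most $b+1$ wins at leaf $j$, and gambles at other leaves have negative expected gain. By (11), the regret averaged over $f$ is at least
$$\frac{\gamma H}2\Big(\frac{wK}4-b-1\Big)\ge\frac H4\Big(\frac Y{256}-2b\Big)\ge\frac{HY}{2048}.$$
This proves Theorem 2. ∎

## Appendix C. Omitted proofs from Section 5

### C.1 Proof of Theorem 3 (average rewards)

**The algorithm.** Define $\iota$ and $\beta$ as before, with $K=T$ and $\delta=1/T$. We may assume $T\ge CA\beta\iota$, since otherwise the bound is trivial. Set
$$\alpha=\sqrt{\frac{T\beta}{CA\iota}}\ge\beta,\qquad\tau=\lfloor\alpha/\beta\rfloor,\qquad q=5T\log A,\qquad n=\lceil q(8e^2BT^2)^2\rceil .$$

The algorithm works in blocks and keeps a guess $g$ of $g^\star$, initially $1$. At the start of a block, it computes $\hat P$, $\hat N$, $p$ and $\rho$ from all earlier rounds. From $U^{(0)}=0$ it defines, for $j<\tau$,
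$$Q^{(j)}(s,z)=\big(1-p(s,z)\big)\big[g-r(z)+U^{(j)}(z)\big]_+,\qquad W^{(j)}(s,x)=\min_aQ^{(j)}(s,x,a).$$
Here $U^{(j+1)}$ is the particle estimate (4) of $\hat PW^{(j)}$, truncated at $7B$ instead of $H$. It is zero in the first block. Thus $0\le W^{(j)}\le8B$.

The rounds of the block use the indices $j=\tau-1,\dots,0$ in turn, and play an action minimizing $Q^{(j)}(S_t,X_t,\cdot)$. If $U^{(j)}(Z_t)=7B$, the block ends at once and $g$ decreases by $T^{-1/2}$. Adjusting a threshold using only visited states is an idea of Hong and Tewari (2025).

The running time is polynomial by the argument of Section 3.3, with all iterates kept in the profile. The proofs of Lemmas 2 and 6 and of (10) apply with blocks in place of episodes and $\gamma=1$.

**Planning error.** Let $\bar U^{(j)}$ be the iterates obtained with exact expectations. Call $z$ *bad* for index $j\ge1$ if $|U^{(j)}(z)-\bar U^{(j)}(z)|>1$, or if the particle average differs from $\hat PW^{(j-1)}(z)$ by more than $1/T$.

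As in Appendix A.2, each average has $L^q$ error at most $\epsilon=8BT\sqrt{q/n}\le1/(e^2T)$. The accumulated errors satisfy $e_{j+1}\le\epsilon+A^{1/q}e_j$, so $e_j\le eT\epsilon\le1/e$. By Markov's inequality, each $z$ is bad with probability at most $2e^{-q}$.

Given the past and the particles, $Z_t=(x,a)$ has probability at most $m(x)$. A union bound over blocks and indices shows that some round visits a pair that is bad for its index with probability at most $2T^2CAe^{-q}\le1/T$. Let $\mathcal E'$ be the event that this does not happen and $\mathcal E$ holds. Its probability is at least $1-2/T$.

**Optimism.** Put $W^\star=1+\sup v^\star-v^\star\in[1,B+1]$. We claim that on $\mathcal E$, if $g\le g^\star$, then
$$\bar U^{(j)}\le\hat PW^\star+j(B+2)\beta/\alpha .$$
This holds for $j=0$. For the induction step, let $z=(x,a)$ with $a$ optimal at $x$. The function $f=g^\star-r(z)+W^\star$ takes values in $[0,B+2]$ and has mean $W^\star(x)$ under $P(\cdot|z)$. If $\hat P(x|s)>0$, Lemma 1 bounds the exact version of $W^{(j)}(s,x)$ by
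$$W^\star(x)+j(B+2)\beta/\alpha+\mathbf 1\{p<1\}(B+2)h(z)^2/p(s,z).$$
Average over $x\sim\hat P(\cdot|s)$. By (2), the last term contributes at most $(B+2)\langle\hat N,h^2\rangle/\alpha$, which proves the claim.

In particular, $\bar U^{(j)}\le5B$ whenever $g\le g^\star$. So on $\mathcal E'$ the guess decreases only when $g>g^\star$. Consequently $g\ge g^\star-T^{-1/2}$ throughout, and there are at most $2T\beta/\alpha+\sqrt T+2$ blocks.

**Regret.** Let $w_t=W^{(j)}(S_t,X_t)$, $p_t=p(S_t,Z_t)$ and $h_t=h(Z_t)$, for the block and index of round $t$. Put $w_{T+1}=0$, and let $\mathbb E_t$ condition on the history through $Z_t$. The choice of action gives
$$w_t\ge g-r(Z_t)+U^{(j)}(Z_t)-8Bp_t .$$
If round $t$ does not end its block, then truncation is inactive. On $\mathcal E'$ we then have $U^{(j)}(Z_t)\ge\mathbb E_tw_{t+1}-8Bh_t-1/T$. Hence, on $\mathcal E'$, every round satisfies
$$g^\star-r(Z_t)\le w_t-\mathbb E_tw_{t+1}+8B\big(p_t+h_t+\mathbf 1\{t\text{ ends a block}\}\big)+2T^{-1/2}.$$
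Off $\mathcal E'$, this fails by at most $9B$.

Sum over $t$ and take expectations. The terms $w_t$ telescope. Except in the first round of a block, we have $h(S_t)^2\le2h_{t-1}$. Lemma 6 and (10) therefore bound $\mathbb E\sum_t(p_t+h_t)$ by $O(\alpha CA\iota+T\beta/\alpha+\sqrt T)$. The expected number of blocks obeys the same bound, so the regret is $O(B\sqrt{CAT\beta\iota})$.

**Lower bound.** Apply Theorem 2 with $H=B$ and $K=\lfloor T/(2H)\rfloor$. Replace each model by
$$P'(\cdot|z)=\gamma P(\cdot|z)+(1-\gamma)P(\cdot|\circ).$$
Its rows are mixtures of the same $2D+1$ distributions. The optimal discounted value function $V^\star$ solves the average-reward optimality equation of $P'$, and has span at most $H$.

Let $\Delta(z)=V^\star(x)-r(z)-\gamma PV^\star(z)\in[0,H]$. The average-reward regret is at least $\mathbb E\sum_{t\le T}\Delta(Z_t)-H$. Continue the learner arbitrarily after round $T$. Its regret over $K$ episodes equals $\mathbb E\sum_{t\le T_K}\Delta(Z_t)$, where $T_K$ is their total length. Moreover,
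$$\mathbb E(T_K-T)_+\le\frac{\operatorname{Var}(T_K)}{4HK}\le\frac H4 .$$
On some model, the average-reward regret is thus at least $\frac1{2048}\sqrt{H^3dAKb}-H^2/4-H$. For large $c$, this is $\Omega(B\sqrt{dATb})$. ∎

### C.2 Proof of Theorem 4 (imitation)

Let $\lambda(\pi)=(1-\gamma)\mathbb E_\pi\sum_i\gamma^i\varphi_r(Z_i)$, and let $\hat\lambda$ be the mean of the expert's vectors. Let $\varphi_k$ be the feature vector of the last pair in episode $k$. Its conditional mean is $\lambda(\pi_k)$.

Run Algorithm 1 with $\delta=1/(2K)$ and $r_k=r_{w_k}$. Here $w_1\in\mathcal W$ is arbitrary, and $w_{k+1}$ is the projection onto $\mathcal W$ of $w_k+W_{\max}K^{-1/2}(\hat\lambda-\varphi_k)$. Then
$$\sum_k\big(V^{\pi_E}(r_{w^\star})-V^{\pi_k}(r_{w^\star})\big)\le\mathfrak R_K+H\sum_k\langle\lambda(\pi_E)-\lambda(\pi_k),\,w^\star-w_k\rangle .$$
Write
$$\lambda(\pi_E)-\lambda(\pi_k)=(\hat\lambda-\varphi_k)+(\varphi_k-\lambda(\pi_k))+(\lambda(\pi_E)-\hat\lambda).$$
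The first part contributes at most $4W_{\max}\sqrt K$ to the sum of inner products. This is the regret bound of Zinkevich (2003) for diameter $2W_{\max}$ and gradients of norm at most $2$. The second part has mean zero. The third contributes at most $2W_{\max}K/\sqrt{\tau_E}$ in expectation. Apply Theorem 1 and divide by $K$. ∎

## Appendix D. Technical tools

Both facts below are standard.

**Lemma 8.** *An MDP of rank $d$ satisfies Assumption 2 with $C=d+1$.*

*Proof.* The rows $P(\cdot|z)$ form a bounded set that spans a subspace of $\ell_1(\mathcal X)$ of dimension $d'\le d$. Fix $c>1$. Choose $d'$ rows $P(\cdot|z_i)$ whose absolute determinant, in some basis, is within a factor $c$ of the supremum. By Cramer's rule, every row is a combination of these with coefficients in $[-c,c]$. Thus $\sup_zP(x|z)\le c\sum_iP(x|z_i)$. Sum over $x$, let $c\downarrow1$, and add $1$ for the initial distribution. ∎

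**Lemma 9.** *If $\bar Y$ is the average of $n$ independent variables in $[0,M]$ and $q\ge2$, then $\|\bar Y-\mathbb E\bar Y\|_{L^q}\le M\sqrt{q/n}$.*

*Proof.* Integrating Hoeffding's tail bound shows that the $q$-th absolute central moment is at most $2\,\Gamma(q/2+1)\,(M^2/2n)^{q/2}$. Now use $\Gamma(u+1)\le u^u$ for $u\ge1$. ∎
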